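\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def\vs{\vskip 0.2cm}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\CD{{\cal D}}
\def\CF{{\cal F}}
\def\CG{{\cal G}}
\def\CU{{\cal U}}
\def\Cum{{\rm Cum}}

\begin{document}
\title{First order phase transition and Borel summability in sparse Erd\H os--R\'enyi models with repulsive chains of edges\footnote{{\bf MSC: 05C80, 05C30, 60F10, 82B26}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the free energy of the random graph $G(n,c/n)$ in which every path of $q$ edges carries a weight $e^{-g}$. The sum over tree-type diagrams is analytic for all $g>0$. We prove that nevertheless, for every $q\ge3$ and all sufficiently large $c$, the model has a first order phase transition, and we locate it up to $o(1)$ as $c\to\infty$. It is caused by the competition between subdivided cubic graphs and forests. For large $c$, a first order transition also occurs when the path is replaced by any tree whose maximal degree is at least two and is attained at two vertices at odd distance. For every $c>0$ and small $g$, we obtain a complete $1/n$-expansion of the free energy. The limiting cumulant expansion diverges; it is Borel summable to the free energy for paths of any length $q\ge2$, and for $q$-step walks exactly when $q=2$ or $q=3$.
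\end{abstract}

{\it Key words:} random graphs, lower tails, cumulant expansion, phase transition

\section{Random graphs, chains and free energy}

Let $G_n$ be the random graph on $\{1,\dots,n\}$ whose edges are present independently with probability $p=c/n$, and let $A$ be its adjacency matrix. The number of $q$-step walks is $Y^{(q)}=\sum_{i,j}(A^q)_{ij}$. Its self-avoiding part is $2N^{(q)}$, where $N^{(q)}$ counts the paths of $q$ edges; we call these paths chains. More generally, $X_H$ denotes the number of copies of a tree $H$. If $X$ is one of these variables, the partition function and the free energy of the repulsive model are
$$
Z_n(g)=\bE\, e^{-gX(G_n)},\qquad F(c,g)=\lim_{n\to\infty}\frac1n\log Z_n(g),\qquad g\ge0. \eqno(1)
$$

Khorunzhiy \cite{K-06,K-08} introduced such sums as discrete analogues of matrix integrals and studied the cumulant expansion of $\log Z_n$ term by term. For large $c$, the $k$-th cumulant of $Y^{(q)}$ is governed by the tree-type diagrams made of $k$ chains. Their number $d_k^{(q)}$ was found in \cite{K-22}. For $X=N^{(q)}$, these diagrams suggest the approximation
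$$
F(c,g)\approx \frac c2\sum_{k\ge1}d_k^{(q)}\frac{(-gc^{q-1})^k}{k!},\qquad
d_k^{(q)}=q^k\big((q-1)k+1\big)^{k-2}. \eqno(2)
$$
The right-hand side continues analytically to all $g>0$. Two questions arise: is the true free energy also free of singularities, and does the cumulant expansion determine it?

The known results on lower tails suggest that there is no singularity. For dense graphs \cite{LZ}, and down to the critical edge probability \cite{KS}, lower tails of subgraph counts are described by a variational problem over edge densities. Kwan and Pham \cite{KP}, following Jenssen, Perkins, Potukuchi and Simkin \cite{JPPS}, obtained such a description in the critical regime itself for strictly 2-balanced graphs. These problems can have first order transitions, for instance for triangles \cite{Ch,HL,KP}. For graphs with the Sidorenko property, however, they are solved by a constant density. All trees have this property. But trees are not strictly 2-balanced, and their critical regime $p=c/n$ is not covered by these results.

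For $p=c/n$, there is the large deviation principle of Bordenave and Caputo \cite{BC}, which we use below. In the physics literature, perturbations by tree counts are treated formally in \cite{CB}, and condensation transitions in models with interacting degrees are described in \cite{AC,BM}.

Our main result shows that the model of chains does have a phase transition. For $q\ge3$, let $L_c$ be the logarithm of $c$ iterated $q'=\lfloor (q-1)/2\rfloor$ times, except that $L_c=\frac12\log c$ for $q=4$. Put
$$
\theta=6(q-1),\qquad \nu=3q-4,\qquad g^*=\frac1\theta\log\frac{3\,c\,L_c^{\nu}}{2e\nu}. \eqno(3)
$$

{\bf Theorem 1.} {\it Let $q\ge3$ and $X=N^{(q)}$. The limit (1) exists for all $c>0$ and $g\ge0$. As $c\to\infty$, uniformly for $s$ bounded from below,
$$
F\Big(c,g^*+\frac s\theta\Big)=-\frac c2+\log\frac{c}{eL_c}+\frac{\max(0,-s)}{\nu}+o(1). \eqno(4)
$$
For every sufficiently large $c$, the function $F(c,\cdot)$ is not differentiable at a point $g_c=g^*+o(1)$. Its left and right derivatives at this point satisfy}
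$$
-\partial_g^-F(c,g_c)=\frac{6(q-1)}{3q-4}+o(1),\qquad -\partial_g^+F(c,g_c)=o(1). \eqno(5)
$$

The branch $s<0$ of (4) is the contribution of cubic graphs with each edge subdivided into $q-1$ edges. The branch $s>0$ is the contribution of forests whose trees have diameter less than $q$.

\vs
{\bf Corollary.} {\it Let $q\ge3$ and $0<y\le\theta/\nu$. The upper and the lower limits of $-n^{-1}\log\bP(N^{(q)}\le yn)$ as $n\to\infty$ are both equal to
$$
\frac c2-\log\frac{c}{eL_c}-g^*y-\frac y\theta\log\frac{\nu y}{\theta}+o(1),\qquad c\to\infty. \eqno(6)
$$
In particular, the lower tail rate is not a convex function of $y$ when $c$ is large.}

\vs
{\it Remark.} There is no transition for $q=2$. In this case the pairing model gives $F=-c/2+\max_{x>0}\{\log E(x)-x^2/(2c)\}$, where $E(x)=\sum_d e^{-gd(d-1)/2}x^d/d!$ (cf.\ \cite{AC}). The ratio $E'/E$ is the mean of $e^{-gd}$ under weights tilted by $x^d$, so it decreases. Hence the maximum is unique and non-degenerate, and $F$ is analytic for $g>0$.

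\vs
Theorem 1 is proved in Section 2. In Section 3 we obtain a first order transition for a wide class of trees. In Section 4 we answer the second question for small $g$. The Appendix compares $F$ with the sum (2). We do not prove that $g_c$ is the only singular point, and we leave open whether the model of walks $Y^{(q)}$, $q\ge3$, has a phase transition.

\section{Cores, forests and the phase transition}

The proof uses two classical tools. The first is the non-backtracking walk of Alon, Hoory and Linial \cite{AHL}. The second is Wright's reduction of a graph to its kernel \cite{W}, which we count by the pairing model \cite{B}.

We write $v(G)$ and $m(G)$ for the numbers of vertices and edges of $G$, and put $\lambda=p/(1-p)$. The {\it weight} of a graph on $\{1,\dots,n\}$ is $\lambda^{m(G)}e^{-gX(G)}$. The total weight is $(1-p)^{-\binom n2}Z_n$, so its exponential rate is $f=F+c/2$. In Sections 2 and 3, the symbol $o(1)$ refers to the limit $n\to\infty$ followed by $c\to\infty$.

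\subsection{Reduction to graphs of large girth}

Fix an integer $r$. Let $\CG_D$ be the set of graphs on $\{1,\dots,n\}$ with girth greater than $r$ and all degrees at most $D$.

\vs
{\bf Lemma 1.} {\it Let $X=X_H$ for a tree $H$ with at least one edge, and let $c,\delta>0$.

(a) There is $D$ such that $\bE\psi(X)\le e^{\delta n}\,\bE[\psi(X);\,G_n\in\CG_D]$ for large $n$ and all non-increasing $\psi\ge0$ with $\psi(0)=1$.

(b) The limit (1) exists and is convex in $g$.

(c) Suppose that $y=-\partial_gF(c,g)$ exists at some $g>0$. Then there is $D$ such that the graphs of $\CG_D$ with $|X/n-y|\le\delta$ have total weight at least $e^{n(f-\delta)}$ for large $n$.}

\vs
{\it Proof.} Delete from $G$ the edges at vertices of degree greater than $D$, and then the edges that still lie on cycles of length at most $r$. This gives a graph $G^D\in\CG_D$. We claim that, for any $\eta>0$ and large $D$, more than $2\eta n$ edges of $G_n$ are deleted with probability at most $e^{-cn}$.

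Choose $a$ with $\bP(m(G_n)>an)\le e^{-2cn}$. Outside this event, at most $2an/D$ vertices have degree greater than $D$. Some set of this size meets $\eta n$ edges with probability at most $2^n(2eac/\eta D)^{\eta n}$. If the second step deletes $\eta n$ edges, then $G_n$ has $j\ge\eta'n$ disjoint short cycles, where $\eta'=\eta'(\eta,D,r)>0$. This has probability at most $\mu^j/j!$, where $\mu=O(1)$ is the mean number of short cycles. The claim follows.

Adding at most $2\eta n$ edges to a given graph in all possible ways multiplies its probability by at most $\sum_{j\le2\eta n}(\lambda n^2/2)^j/j!$. This is less than $e^{\delta n/2}$ for small $\eta$. The empty graph belongs to $\CG_D$ and has probability greater than $e^{-cn}$. Therefore
$$
\bE\psi(X(G_n))\le\bE\psi(X(G_n^D))\le e^{\delta n}\,\bE[\psi(X);\,G_n\in\CG_D],
$$
which gives (a).

The variable $X(G^D)$ is the sum over vertices of a bounded function of a neighbourhood of fixed radius. The empirical distribution of neighbourhoods of $G_n$ satisfies a large deviation principle with speed $n$ \cite{BC}. By Varadhan's lemma, $n^{-1}\log\bE e^{-gX(G_n^D)}$ converges. Since $\delta$ is arbitrary, the last display gives (b).

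By the exponential Chebyshev inequality, the graphs with $|X/n-y|>\delta$ have weight at most $e^{n(f-\delta')}$ for some $\delta'>0$. Applying (a) with $\min(\delta,\delta')/2$ in place of $\delta$, we get (c). \hfill$\Box$

\subsection{The minimal number of chains}

In the rest of this section, $X=N=N^{(q)}$ and $r=q$. The {\it core} $K$ of $G$ is its largest subgraph with all degrees at least two, possibly empty. We call $\ell=m(K)-v(K)\ge0$ the {\it excess} of $G$. The graph $G$ consists of $K$, of $j$ further vertices in trees attached to $K$, and of the forest $T$ formed by its tree components. Let $N^0$ be the number of chains of $K$ whose inner vertices all have degree two in $K$.

\vs
{\bf Lemma 2.} {\it If $G$ has $n$ vertices and girth greater than $q$, then}
$$
N(G)\ge\theta\ell+N^0+j+N(T), \eqno(7)
$$
$$
N(G)\ge \ell\,(1+2\ell/n)^{q-1}. \eqno(8)
$$

{\it Proof.} We may assume that $K$ is not empty. Run $q$ steps of the non-backtracking random walk on $K$, the first step being a uniform directed edge. Then every step is a uniform directed edge, and the trajectory is a chain. Let $d_1,\dots,d_{q-1}$ be the degrees in $K$ of its inner vertices. A given trajectory has probability $\big(2m(K)\prod_i(d_i-1)\big)^{-1}$. Hence
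$$
N(K)=m(K)\,\bE\prod_i(d_i-1),\qquad m(K)\,\bE(1-2/d_i)=\ell.
$$
For a positive integer $d$ we have $d-1\ge6(1-2/d)$, because $(d-3)(d-4)\ge0$. Also, a product of numbers not less than two is at least their sum. Therefore
$$
\prod_i(d_i-1)\ge{\bf 1}\{d_1=\dots=d_{q-1}=2\}+6\sum_i(1-2/d_i),
$$
and $N(K)\ge\theta\ell+N^0$. From each of the $j$ attached vertices, walk $q$ steps towards $K$, continuing inside $K$ without backtracking. This gives $j$ different chains not contained in $K$, and (7) follows.

The function $d\log(d-1)$ is convex for $d\ge2$. Jensen's inequality therefore gives the bound $N(K)\ge m(K)\,(2m(K)/v(K)-1)^{q-1}$ of \cite{AHL}, which implies (8). \hfill$\Box$

\vs
For $q=3$, the inequality $N(K)\ge12\ell$ is known as a relation between Zagreb indices, cf.\ \cite{CHV}.

\subsection{Enumeration of graphs with given excess}

Let $g=g^*+s/\theta$ with $s$ bounded from below, so that $\theta g\ge\log c$ for large $c$. Put $f_0=\log(c/(eL_c))$. Let $W_\ell$ be the total weight of the graphs with girth greater than $q$ and excess $\ell$. Let $W_\ell^*\ge W_\ell$ be the same sum with the additional factor $e^{g(N-\theta\ell)/2}$.

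\vs
{\bf Lemma 3.} {\it (a) If $c$ is large and $\ell>\theta n$, then $W_\ell\le1$ for large $n$.

(b) Uniformly in $s$ and in $\ell\le\theta n$, with $\rho=\nu\ell/n$,
$$
\frac1n\log W^*_\ell\le f_0+\frac\rho\nu(\log\rho-s)-\frac12(\rho-1)_+\log L_c+o(1). \eqno(9)
$$

(c) Fix $\rho\in[0,1]$ and let $\ell=\lfloor\rho n/\nu\rfloor$. The graphs with $N=\theta\ell$ have total weight at least $\exp\{n(f_0+\frac\rho\nu(\log\rho-s)-o(1))\}$.}

\vs
{\it Proof.} (a) We have $m(G)\le n+\ell$, and $N\ge2\theta\ell$ by (8). Since $\sum_G(\lambda/c)^{m(G)}\le e^n$, it follows that $W_\ell\le e^nc^{n+\ell}c^{-2\ell}\le1$.

\vs
(b) Put $\varepsilon=e^{-g/4}\le c^{-1/(4\theta)}$. Consider the exponential generating functions
$$
U_\varepsilon(x)=\sum_T\varepsilon^{2N(T)}\frac{x^{v(T)}}{v(T)!},\qquad
K_\ell(x)=\sum_K\varepsilon^{2N^0}\frac{x^{v(K)}}{v(K)!}.
$$
The first sum runs over labelled trees, the second over labelled cores of excess $\ell$ and girth greater than $q$. The number of edges of $G$ is $n+\ell$ minus the number of its tree components. Each attached vertex has at most $n$ possible parents. Thus (7) gives, for every $x>0$,
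$$
W_\ell^*\le n!\,\lambda^n x^{-n}\,(\lambda e^{-g\theta})^\ell K_\ell(x)\,
\exp\{n\varepsilon^2x+nU_\varepsilon(x)/c\}. \eqno(10)
$$

{\it Trees.} The function $U=U_0$ counts trees of diameter less than $q$. Rooted trees of height at most $i$ are counted by the entire functions $R_0=x$, $R_i=xe^{R_{i-1}}$. Rooting a tree at a vertex or at an edge, we get the coefficientwise inequalities
$$
U\le R_{q'}\le xU'\quad(q\hbox{ odd}),\qquad U-x\le \tfrac12R_{q'}^2\le xU'\quad(q\hbox{ even}).
$$
The $q'$ times iterated logarithm of $R_{q'}(x)$ is asymptotic to $x$. The same holds for $R_{q'}^2$ if $q'\ge2$, while $\log R_1^2\sim2x$. Hence, for fixed $\eta\in(0,1)$,
$$
U((1-\eta)L_c)=o(c),\qquad xU'(x)/c\to\infty\ \hbox{ at }\ x=(1+\eta)L_c. \eqno(11)
$$

In a tree $T$, each vertex of eccentricity at least $q$ is an end of a chain, so there are at most $2N(T)$ such vertices. The other vertices form an intersection of balls. They therefore span a subtree, possibly empty, and its diameter is less than $q$. Consequently
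$$
U_\varepsilon(x)\le U\big(xe^{R(\varepsilon x)}\big)+R(\varepsilon x),\qquad R(z)=\sum_{v\ge1}v^{v-1}z^v/v!.
$$
Since $\varepsilon L_c\to0$, there is $x_c=(1-o(1))L_c\le L_c$ such that $U_\varepsilon(x_c)=o(c)$ uniformly in $s$.

\vs
{\it Cores.} Let $2\le x\le x_c$; then $x\varepsilon^2\le1/x$. The components of $K$ that are cycles contribute to $K_\ell$ a factor at most $(1-x\varepsilon^2)^{-1/2}\le2$. If $\ell>0$, the rest of $K$ is a subdivision of a multigraph with $a$ vertices, of degrees $d_i\ge3$, and $a+\ell$ edges. Here $b=2\ell-a=\sum_i(d_i-3)\ge0$. An edge subdivided into $L$ edges contributes $(L-q+1)_+$ to $N^0$. Its generating function is
$$
S=\sum_{L\ge1}x^{L-1}\varepsilon^{2(L-q+1)_+},\qquad 1\le S\le x^{q-2}(1+4/x).
$$
Each subdivided graph arises from $\prod_id_i!$ subdivided pairings of half-edges. Since $d_i!\ge6(d_i-3)!$, the sum of $1/\prod_id_i!$ over all degree sequences is at most $6^{-a}a^b/b!$. Therefore
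$$
K_\ell(x)\le2\sum_{a=1}^{2\ell}\frac{x^a}{a!}\,(2a+2\ell-1)!!\;S^{a+\ell}\,\frac{a^b}{6^a\,b!}.
$$
By Stirling's formula, the term $b=0$ is at most $(3\ell x^2S^3/(2e))^\ell$. We have $(2\ell)!/a!\le(2\ell)^b$ and $(6\ell-1)!!\ge(2\ell)^b(2a+2\ell-1)!!$. So the ratio of a general term to the term $b=0$ is at most $(12\ell/x)^b/b!$. Summing over $b$, we obtain
$$
K_\ell(x)\le2\Big(\frac{3\ell}{2e}\,x^\nu e^{24/x}\Big)^\ell,
$$
and this also holds for $\ell=0$.

By the definition (3),
$$
\lambda e^{-g\theta}\,\frac{3\ell}{2e}=\frac{\rho\, e^{-s}}{(1-p)L_c^{\nu}}. \eqno(12)
$$
Hence, for $\sqrt{L_c}\le x\le x_c$, inequality (10) becomes
$$
\frac1n\log W_\ell^*\le f_0+\frac\rho\nu(\log\rho-s)+(\rho-1)\log\frac{x}{L_c}+o(1).
$$
Taking $x=x_c$ for $\rho\le1$ and $x=\sqrt{L_c}$ for $\rho>1$, we get (9).

\vs
(c) Take a simple cubic graph on $2\ell$ vertices and subdivide each edge into $q-1$ edges. The result has $\nu\ell$ vertices. Each of its chains has exactly one inner vertex of degree three, so it has $\theta\ell$ chains. The number of labelled cubic graphs is asymptotic to $e^{-2}(6\ell-1)!!/36^\ell$ \cite{B}. Thus the number of labelled subdivided graphs is $(\nu\ell)!\,(3\ell/(2e))^\ell$, up to a polynomial factor.

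On the other $n'=n-\nu\ell$ vertices, place a forest whose trees have diameter less than $q$. Up to a polynomial factor, the total weight of the graphs obtained is
$$
n!\,\lambda^n\Big(\lambda e^{-g\theta}\,\frac{3\ell}{2e}\Big)^\ell\,[z^{n'}]\,e^{U(z)/\lambda}.
$$
If $\rho=1$, the last factor is at least one. If $\rho<1$, the local limit theorem for the compound Poisson law gives
$$
\lim_{n\to\infty}\frac1n\log\,[z^{n'}]\,e^{U(z)/\lambda}=\frac{U(x)}c-(1-\rho)\log x,\qquad xU'(x)=(1-\rho)c. \eqno(13)
$$
Here $x\le(1+o(1))L_c$ by (11). Together with (12), this proves (c). \hfill$\Box$

\subsection{The jump of the derivative}

The function $\rho(\log\rho-s)$ is strictly convex. Its maximum on $[0,1]$ equals $\max(0,-s)$ and is attained only at $\rho=0$ or $\rho=1$. For large $c$, the main term of (9) decreases on $1\le\rho\le\nu\theta$. So (4) follows from Lemma 3 and Lemma 1(a).

Suppose that $y=-\partial_gF(c,g)$ exists, and fix a small $\eta>0$. Among the graphs of $\CG_D$ with $\ell\le\theta n$, those with $N-\theta\ell>\eta n$ have weight at most $e^{-g\eta n/2}e^{n(f+o(1))}$, by the definition of $W_\ell^*$. By (9), those with $\rho$ at distance more than $\eta$ from $\{0,1\}$ have weight at most $e^{n(f-a)}$, where $a>0$ does not depend on $c$ or $s$. The same is true for $\rho\le1/2$ when $s\le-\eta$, and for $\rho\ge1/2$ when $s\ge\eta$.

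Compare these bounds with Lemma 1(c) for $\delta=1/c$. We conclude that, uniformly in $s$, the number $y$ is within $o(1)$ of the set $\{0,\theta/\nu\}$. It is close to $\theta/\nu$ for $s\le-\eta$ and close to $0$ for $s\ge\eta$.

Since $F$ is convex, $y$ exists on a dense set and is non-increasing in $g$. Let $g_c$ be the point where it crosses the level $\theta/(2\nu)$. Then $g_c=g^*+o(1)$. The one-sided derivatives of $-F$ at $g_c$ are the one-sided limits of $y$, which gives (5). Theorem 1 is proved. \hfill$\Box$

\vs
To prove the Corollary, put $\rho=\nu y/\theta$ and $s=\log\rho$. By (7),
$$
\bP(N\le yn,\ G_n\in\CG_D)\le(1-p)^{\binom n2}e^{gyn}\sum_{\ell\le yn/\theta}W_\ell.
$$
By (9), the sum is at most $e^{n(f_0+o(1))}$. Lemma 1(a) removes the restriction to $\CG_D$, and Lemma 3(c) gives the matching lower bound. This proves (6), whose main term is strictly concave in $y$. \hfill$\Box$

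\section{Models with general trees}

Let $H$ be a tree with $h$ vertices and maximal degree $k+1\ge2$, and let $X=X_H$. We take $r=2h+1$ and call a graph {\it tree-like} if its girth is greater than $r$. Define
$$
\theta_H=\inf\Big\{\frac{X(G)}{m(G)-kv(G)}:\ G\hbox{ is tree-like},\ m(G)>kv(G)\Big\}.
$$
For the chain of $q\ge3$ edges, Section 2 shows that $\theta_H=6(q-1)$.

\vs
{\bf Theorem 2.} {\it Suppose that $H$ has two vertices of degree $k+1$ at odd distance. Then $0<\theta_H<\infty$. For every sufficiently large $c$, the derivative of $F(c,\cdot)$ has a jump of size at least $1/(6h)$ at a point $g_c=(1+o(1))\,\theta_H^{-1}\log c$.}

\vs
An explicit enumeration is not available here. We show instead that a typical graph almost splits into two parts, and that such a splitting costs entropy. We write $\theta=\theta_H$.

\subsection{Profiles and defects}

The {\it type} $\tau$ of a vertex of a tree-like graph is its rooted ball of radius $h$. The {\it colour} of a directed edge is the pair $(t,t')$ of rooted balls of radius $h-1$ around its two ends after the edge is removed. The type determines the number $m_\tau(t,t')$ of outgoing edges of each colour, and the number $x_\tau$ of copies of $H$ through the root.

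For a finitely supported vector $P=(P_\tau)\ge0$, put $m_P=\sum_\tau P_\tau m_\tau$. We call $P$ {\it balanced} if $m_P(t,t')=m_P(t',t)$ for all colours. The {\it profile} of a graph, that is, the vector of frequencies of its types, is balanced. With $\phi(x)=-x\log x$, define
$$
S(P)=\sum_\tau\phi(P_\tau)-\frac12\sum_{t,t'}\phi(m_P(t,t'))+\sum_\tau P_\tau w_\tau, \eqno(14)
$$
$$
w_\tau=\frac{\deg\tau}2\log\frac ce-\sum_{t,t'}\log m_\tau(t,t')!-\frac{gx_\tau}h,
$$
where $\deg\tau$ is the degree of the root.

Assigning types to the vertices and pairing half-edges of opposite colours, we see that the graphs of $\CG_D$ with profile $P$ have weight at most $e^{nS(P)}$ times a polynomial in $n$. Bordenave and Caputo \cite{BC} proved that this count is asymptotically attained for every balanced probability vector of finite support. For every such vector we therefore have $S(P)\le f$.

Let $K$ be a subgraph of a tree-like graph $G$ with all degrees at least $k+1$, and let $uw$ be an edge of $G$ with $u\in K$. Greedy embedding gives a copy of $H$ in which $w$ is a leaf joined to $u$ and all other edges belong to $K$. If $u$ has degree $d$ in $K$, there are at least $(d-1)/k$ such copies. In particular,
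$$
v(K)\le m(K)\le hX(K).
$$
The largest such $K$ is the $(k+1)$-core of $G$. Passing to it does not decrease $m-kv$, so $\theta\ge1/h$. Regular graphs of large degree and girth show that $\theta<\infty$.

Define the {\it defect} of a tree-like graph by $\CD=X-\theta(m-kv)\ge0$. Let $G$ be tree-like with $n$ vertices and defect $\CD$. Delete, one at a time, edges that lie in at least $2\theta$ copies of $H$. Each deletion lowers the defect by at least $\theta$, so at most $\CD/\theta$ edges are deleted. Let $K$ be the $(k+1)$-core of the remaining graph. Its degrees are at most $2\theta k+1$. Let $R$ be the part of the remaining graph induced by the other vertices, and let $b$ edges join $R$ to $K$ in it. Each of these edges gives its own copy of $H$, and $m(R)+b\le kv(R)$. Hence
$$
\CD\ge\CD(K)+b+\theta\big(kv(R)-m(R)-b\big),
$$
and all three terms are non-negative. With constants depending only on $H$, it follows that
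$$
b=O(\CD),\qquad m(R)=kv(R)+O(\CD),\qquad X(G)=X(K)+O(\CD)=\theta\big(m(K)-kv(K)\big)+O(\CD). \eqno(15)
$$
In particular, $X(G)=O(n+\CD)$.

\subsection{The cost of coexistence}

Write $\theta g=(1+\sigma)\log c$ and suppose that $y=-\partial_gF(c,g)$ exists. There are only polynomially many profiles in $\CG_D$. By Lemma 1(c), for large $n$ there is $G\in\CG_D$ with $X(G)/n=y+o(1)$ such that the graphs with the same profile $P$ have weight $e^{n(f-o(1))}$. Thus $S(P)\ge f-o(1)$.

We have $c^{m}e^{-gX}=c^{\,kv-(\CD+\sigma X)/\theta}$ and $\sum_G(\lambda/c)^{m(G)}\le e^n$. On the other hand, $f$ is at least the value of $S$ at the profile of any fixed tree-like graph $G_0$. Therefore, uniformly in $\sigma$,
$$
\frac{\CD(G)+\sigma X(G)}n\le\frac{\CD(G_0)+\sigma X(G_0)}{v(G_0)}+o(1). \eqno(16)
$$

Let $G_0$ be a tree-like bipartite graph with degree $k$ on one side and a large degree $d$ on the other. By the assumption on $H$, it contains no copy of $H$. Its defect per vertex is $\theta k^2/(k+d)$. Since $d$ is arbitrary, the left-hand side of (16) is at most $o(1)$. For fixed small $\sigma_0>0$, this gives $y=o(1)$ when $\sigma\ge\sigma_0$.

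Next, let $G_0$ be a nearly optimal graph in the definition of $\theta$. We may assume that its degrees are at least $k+1$ and that $\CD(G_0)\le\sigma_0X(G_0)/2$. Then (16) gives $y\ge1/(2h)-o(1)$ when $\sigma\le-\sigma_0$.

Both conclusions remain true if $\sigma_0=\sigma_0(c)$ tends to zero slowly enough. By the monotonicity of $y$, it now suffices to exclude the case
$$
|\sigma|\le\sigma_0,\qquad 1/(6h)\le y\le1/(3h).
$$
In this case (16) and the bound $X(G)=O(n+\CD)$ give $\CD(G)/n=o(1)$.

Let $K$ be as in (15), and let $P_K$ be the vector of numbers of types in $K$, divided by $n$. Only $O(\CD)$ edges of $G$ outside $K$ meet $K$, and $K$ has bounded degrees. So all but $O(\CD)$ vertices and edges of $K$ have the same type and colour in $G$ as in $K$. In particular, $P\ge P_K-\delta$ in each coordinate, with $\delta=o(1)$.

The balanced vectors supported on types with degrees at most $2\theta k+1$ form a polyhedral cone that depends only on $H$. Write $P_K=\sum_i\alpha_iQ_i$, where $\alpha_i\ge0$ and the $Q_i$ generate this cone. Let $1/C$ be the least positive coordinate of the $Q_i$, and put
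$$
P_1=\sum_i(\alpha_i-C\delta)_+Q_i,\qquad P_2=P-P_1.
$$
Each non-zero coordinate of $P_1$ is at most the corresponding coordinate of $P_K-\delta$. Hence $P_1$ and $P_2$ are both non-negative and balanced, and $P_1=P_K-o(1)$.

A colour in the support of $m_{P_1}$ occurs in $K$, so every edge of this colour lies in a copy of $H$. By (15), only $O(\CD)$ edges outside $K$ lie in copies of $H$. Thus $m_{P_2}=o(1)$ on these colours, whose number is bounded. The second sum in (14) is therefore additive up to $o(1)$. The first sum is subadditive and the third is linear, so
$$
S(P)\le S(P_1)+S(P_2)+o(1).
$$

Let $\rho_i$ be the total mass of $P_i$, and let $m_i=\frac12\sum m_{P_i}(t,t')$. By (14),
$$
S(P_i)=\rho_iS(P_i/\rho_i)+(m_i-\rho_i)\log\rho_i\le\rho_if+(m_i-\rho_i)\log\rho_i.
$$
Relations (15) give $m_1-\rho_1\ge y/\theta-o(1)$ and $m_2-\rho_2\ge-o(1)$. Also $\rho_1\le hy+o(1)<1/2$ and $\rho_2=1-\rho_1$. Hence $S(P)\le f-(y/\theta)\log2+o(1)$, which contradicts $S(P)\ge f-o(1)$. Theorem 2 is proved. \hfill$\Box$

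\vs
{\it Remark.} For strictly 2-balanced Sidorenko graphs, the exponential rate of the probability of containing no copy is analytic throughout the critical regime \cite[Proposition 1.4]{KP}. This also fails for some trees. Let $B$ be a path of $L$ edges with three leaves added at one end. We claim that $\varphi(c)=\limsup n^{-1}\log\bP(X_B=0)$ is not analytic on $(0,\infty)$ if $L$ is large.

A $B$-free tree has degrees at most three or radius less than $L$. So the generating function $U_B$ of these trees converges for $x<\sqrt2-1$. As in (13), the probability of being a $B$-free forest has the rate
$$
\varphi_0(c)=-c/2+\log(c/e)+\min_x\{U_B(x)/c-\log x\},\qquad 0<c<c_L=0.4\,U_B'(0.4),
$$
and $\varphi_0$ is analytic on this interval. For $c<1$, the graph $G_n$ is a forest with probability bounded from below, so $\varphi=\varphi_0$ there by Harris' inequality. The choice $x=1/e$ gives $\varphi_0\le-c/2+\log c+1/(2c)$, whereas cubic graphs give $\varphi\ge-c/2+\frac32\log c-O(1)$. Both bounds are uniform in $L$. Since $0.4>1/e$, we have $c_L\to\infty$, and the claim follows from the uniqueness of analytic continuation.

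\section{Summation of the cumulant expansion}

We now fix any $c>0$ and consider small complex $g$. The question of the $1/n$-corrections to the free energy was raised in \cite{K-06}. For Hermitian matrix integrals, the corresponding expansion is due to Ercolani and McLaughlin \cite{EM}.

Let $X=Y^{(q)}$ with $q\ge2$ and put $\alpha=\lfloor q/2\rfloor+1$. Alternatively, let $X=X_H$ for a tree with at least two edges, and let $\alpha$ be its number of leaves.

\vs
{\bf Theorem 3.} {\it For every $c>0$ there is $g_0>0$ such that, for large $n$, $Z_n$ has no zeros in $\Omega=\{|g|\le g_0,\ {\rm Re}\,g\ge0\}$. For every $J\ge0$, uniformly in $\Omega$,
$$
\log Z_n(g)=\sum_{j=0}^Jn^{1-j}F_j(g)+O(n^{-J}). \eqno(17)
$$
The functions $F_j$ are analytic inside $\Omega$, smooth up to the boundary, and satisfy $|F_j^{(k)}|\le C_j^{k+1}k!^{\alpha}$. The numbers $\kappa_{k,j}=(-1)^kF_j^{(k)}(0)$ are the coefficients of the expansion $\Cum_k(X)\sim\sum_jn^{1-j}\kappa_{k,j}$, and
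$$
\kappa_{k,0}=k^{\alpha k+o(k)},\qquad k\to\infty. \eqno(18)
$$
Thus the limiting cumulant expansion diverges. If $\alpha=2$, then every series $\sum_k\kappa_{k,j}(-g)^k/k!$ is Borel summable to $F_j(g)$ for $0<g<g_0$. If $\alpha\ge3$, the Borel transform of the series with $j=0$ has zero radius of convergence.}

\vs
The case $\alpha=2$ consists of all chains and of the walks with $q=2,3$. Note that $c$ may be greater than one. The proof combines Mayer's expansion, the Hubbard--Stratonovich transformation and the saddle point method.

\subsection{An integral representation}

Write $X=\sum_u\xi(u)$. Here $\xi(u)\ge0$ is the number of walks starting at $u$, or the number of copies through $u$ divided by $v(H)$. Let $r=q$ or $r=v(H)$, respectively. Then $\xi(u)$ is determined by the graph $B(u)$ formed by $u$ and by the edges with an end at distance less than $r$ from $u$. We have
$$
Z_n=\sum_{V\subset\{1,\dots,n\}}\bE\prod_{u\in V}\big(e^{-g\xi(u)}-1\big).
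$$

A {\it polymer} $\gamma=(\Gamma,V)$ is a connected graph $\Gamma$ with a non-empty set $V$ of vertices, such that every edge has an end at distance less than $r$ from $V$. The vertices at distance less than $r$ from $V$ are called inner. Let $\gamma$ have $v$ vertices, $a$ inner vertices and $v-1+j$ edges. Put $\chi_\gamma(g)=\prod_{u\in V}(e^{-g\xi(u)}-1)$, with $\xi$ computed in $\Gamma$.

The components of $\bigcup_{u\in V}B(u)$ are disjoint polymers. A given family of disjoint polymers arises in this way if and only if its edges are exactly the edges of $G_n$ that meet its inner vertices. If the family has $M$ edges and $I$ inner vertices, this has probability $\lambda^M(1-p)^{nI-I(I+1)/2}$.

Put $b=-n\log(1-p)$ and use the identities
$$
e^{bI^2/(2n)}=\sqrt{\frac n{2\pi}}\int_{\mathbb R}e^{-ns^2/2+\sqrt b\,sI}ds,\qquad
\frac{n(n-1)\cdots(n-w+1)}{n^w}=\frac{n!}{2\pi n^n}\int_{-\pi}^\pi e^{n(e^{it}-it)+iwt}dt,
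$$
where $w$ is the total number of vertices of the family. The sum over families then becomes an exponential:
$$
Z_n=\frac{n!\,e^n\sqrt n}{n^n(2\pi)^{3/2}}\int_{\mathbb R}\int_{-\pi}^{\pi}e^{n(h_0+\Psi_n)}\,dt\,ds,\qquad
h_0=e^{it}-1-it-\frac{s^2}2, \eqno(19)
$$
$$
\Psi_n=\sum_{\gamma:\ v\le n}\frac{\chi_\gamma(g)}{n^j\,v!}\;(n\lambda)^{v-1+j}\exp\Big\{ivt+a\Big(\sqrt b\,s-b+\frac b{2n}\Big)\Big\}.
$$
The last sum runs over polymers with vertex set $\{1,\dots,v\}$.

After the integration over $t$, only families with $I\le n$ remain. Also $|e^{-g\xi}-1|\le2$ in $\Omega$. Hence the region $|s|>s_0$ contributes at most $3^n\sqrt{n/2\pi}\int_{|s|>s_0}e^{-ns^2/2+\sqrt b|s|n}ds$ to (19). We fix $s_0=s_0(c)\ge1$ so that this is at most $e^{-n}$.

Let $\CU$ be the complex neighbourhood of radius one of the rectangle $|t|\le\pi$, $|s|\le s_0$. We use the supremum norm for bounded holomorphic functions $\psi$ on $\CU$. There are $\delta\in(0,1/2)$ and bounded holomorphic functionals $\CF_j$ on the ball $\|\psi\|<4\delta$, with $|\CF_0|\le1/2$, such that uniformly on this ball
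$$
\frac n{2\pi}\int_{-s_0}^{s_0}\int_{-\pi}^\pi e^{n(h_0+\psi)}dt\,ds=\exp\Big\{\sum_{j=0}^Jn^{1-j}\CF_j(\psi)+O(n^{-J})\Big\}. \eqno(20)
$$
Indeed, ${\rm Re}\,h_0$ has a unique maximum on the rectangle, at the origin, where the Hessian of $h_0$ is $-{\rm Id}$. By the implicit function theorem, $h_0+\psi$ has a critical point $\zeta=O(\|\psi\|)$ that is holomorphic in $\psi$. Translate the rectangle by $\zeta$. For small $\delta$, the boundary terms are exponentially smaller than the integrand at $\zeta$, and on the new rectangle ${\rm Re}(h_0+\psi)$ decreases at least quadratically away from $\zeta$. Laplace's method now applies. Its coefficients are holomorphic in the derivatives of $h_0+\psi$ at $\zeta$, and the leading one is close to one. This gives (20).

\subsection{Estimates of sums over polymers}

For each polymer, choose a maximal set $V_0\subset V$ with mutual distances greater than $2r$. Every vertex of $\Gamma$ is within distance $3r$ of $V_0$. Breadth-first search from $V_0$ therefore gives a spanning forest of trees $T_u$, $u\in V_0$, of height at most $3r$. The tree $T_u$ contains all vertices of $B(u)$.

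Let $\omega(v)=\varepsilon<1$ for $v\le v_0$ and $\omega(v)=1$ for $v>v_0$. Put $\omega_\gamma=\prod_{u\in V_0}\omega(v(T_u))$. Choose $g_0$ so small that $|e^{-g\xi(u)}-1|\le\varepsilon$ in $\Omega$ whenever $B(u)$ has at most $v_0$ vertices. By the Leibniz rule,
$$
|\chi_\gamma^{(k)}(g)|\le2^v\omega_\gamma\,\big(X(\Gamma)/\varepsilon\big)^k,\qquad g\in\Omega,\ k\ge0. \eqno(21)
$$

Let $Q(x)$ be the exponential generating function of rooted trees of height at most $3r$, with weights $\omega$. A polymer is determined by its forest of $l$ trees, by $l-1$ edges that connect them, by $j$ further edges, and by the set $V$. The forests have generating function $Q^l/l!$. The connecting edges can be chosen in at most $v^{2(l-1)}/(l-1)!\le l!\,e^{2v}$ ways. Hence, for given $v$ and $j$,
$$
\sum_\gamma\frac{\omega_\gamma}{v!}\le\beta_v\frac{v^{2j}}{j!},\qquad \beta_v=(2e^2)^v\,[x^v]\sum_{l\ge1}Q(x)^l. \eqno(22)
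$$

The factor that multiplies $\chi_\gamma/(n^jv!)$ in $\Psi_n$ is analytic in $1/n$ for $|1/n|\le1/(2c)$. On $\CU$ it is bounded by $(2c)^jC^v$, where $C$ depends only on $c$. Put $\Lambda=2Ce^{2c+1}$. The generating function of trees of bounded height is entire. We can therefore choose first $v_0$ and then $\varepsilon$ so that $Q(2e^2\Lambda)\le\delta$. This choice fixes $g_0$ and gives $\sum_v\beta_v\Lambda^v\le2\delta$.

For $v\le n$ we have $\sum_{j\ge J}(2cv^2/n)^j/j!\le(2cv^2/n)^Je^{2cv}$. By (21) and (22), it follows that $\|\Psi_n\|\le2\delta$ and that the polymers with $j>J$ contribute $O(n^{-J-1})$. For $j\le J$, the restriction $v\le n$ can be dropped with an exponentially small error. Cauchy's estimate in the variable $1/n$ now gives
$$
\Psi_n=\sum_{j=0}^Jn^{-j}\Psi^{(j)}+O(n^{-J-1})
$$
in norm, uniformly in $\Omega$. Here $\Psi^{(j)}$ is a sum over polymers with at most $j$ independent cycles.

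For such polymers, $X(\Gamma)\le C_jv^\alpha$. Indeed, a walk is determined by $\alpha$ of its directed edges. A copy of $H$ is determined by the paths from one leaf to the other leaves, and two vertices of $\Gamma$ are joined by at most $2^j$ paths. Since $v^{\alpha k}\le (2\alpha)^{\alpha k}k!^\alpha e^{v/2}$, inequalities (21) and (22) give $\|\partial_g^k\Psi^{(j)}\|\le C_j^{k+1}k!^\alpha$, with new constants $C_j$.

Insert $\psi=\Psi_n$ in (20), expand the $\CF_j$ around $\Psi^{(0)}$, and apply Stirling's series in (19). This proves (17) and the absence of zeros. By the Fa\`a di Bruno formula, bounds of the form $C^{k+1}k!^\alpha$ are preserved by products and by composition with holomorphic maps. So they hold for the $F_j$.

\subsection{Cumulants and Borel sums}

For real $g\in[0,g_0]$, each derivative of $\log Z_n$ is bounded by a power of $n$, because $X$ is. The remainder in (17) can be made smaller than any power of $n$. By the Landau--Kolmogorov interpolation inequality, (17) can therefore be differentiated term by term on $[0,g_0]$. At $g=0$ this gives the expansion of $\Cum_k(X)$, and also the upper bound in (18).

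For the lower bound, we use the diagram formula of \cite[Theorem 4.1]{K-08}, whose proof applies equally to copies of $H$. The joint cumulant of the indicators of $k$ walks or copies vanishes unless they are connected through common edges. In that case it equals $p^m(1+O(p))$, where $m$ is the number of edges in their union. Hence
$$
\kappa_{k,0}=\sum_T\frac{c^{m(T)}}{|{\rm Aut}\,T|}\;\#\{\hbox{connected $k$-tuples with union }T\},
$$
where $T$ runs over unlabelled trees.

Let $d=\lfloor k/\log k\rfloor$. For walks, let $T$ be the star with $d$ edges. For copies, let $T$ be the tree $H$ with each leaf replaced by $d$ twins. In both cases $T$ has $O(d)$ vertices and carries at least $d^\alpha$ walks or copies. Some connected family of at most $\alpha d$ of them covers $T$, and the other members of the $k$-tuple may be arbitrary. Thus $\kappa_{k,0}\ge d^{\alpha k-O(d)}$, which completes (18). For $\alpha\ge3$, it follows that the Borel transform $\sum_k\kappa_{k,0}(-t)^k/k!^2$ diverges at every $t\ne0$.

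Let $\alpha=2$. Then $F_j$ is analytic in the disc $|g-g_0/2|<g_0/2$, and its Taylor remainder of order $k$ at zero is bounded there by $C_j^{k+1}k!\,|g|^k$. These are the hypotheses of the Nevanlinna--Sokal theorem \cite{S}. It states that $B_j(t)=\sum_k\kappa_{k,j}(-t)^k/k!^2$ converges near zero and continues analytically along the positive half-line, and that in this disc
$$
F_j(g)=\frac1g\int_0^\infty e^{-t/g}B_j(t)\,dt.
$$
Theorem 3 is proved. \hfill$\Box$

\section{Appendix. The sum over tree-type diagrams}

Let $X=N^{(q)}$ with $q\ge3$, and consider
$$
\Phi(c,g)=\max_{d>0}\Big\{\frac d2\log\frac{ec}d-\frac g2\,d^q\Big\}.
$$
The maximizer is the unique positive solution of $d=c\exp(-qgd^{q-1})$, so $\Phi$ is analytic for $g>0$. With $d=cH_q$ and $z=-gc^{q-1}$, this is the P\'olya equation $H_q=\exp(qzH_q^{q-1})$ of \cite{K-08,K-22}. Lagrange inversion gives $H_q^q=\sum_{k\ge0}d^{(q)}_{k+1}z^k/k!$. Since $\partial_g\Phi=-d^q/2$ and $\Phi(c,0)=c/2$, the function $\Phi-c/2$ is the analytic continuation of the series (2).

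For all $c\ge2$ and $g\ge0$,
$$
\Phi(c,g)\le F(c,g)+c/2\le\Phi(c,g)+\log(ec/2). \eqno(23)
$$
The lower bound is the Gibbs variational inequality with the trial measure $G(n,d/n)$. For the upper bound, Lemma 1 allows us to consider only $\CG_D$. The sum of $\lambda^{m(G)}$ over graphs of average degree $x$ has exponential rate at most $\frac x2\log(ec/x)$. This function of $x$ is subadditive and increases on $[0,2]$. If $x>2$, then $\ell\ge n(x-2)/2$, and (8) gives $N\ge n(x-2)^q/2$. Taking $d=x-2$, we obtain (23).

If $g=o(\log c)$, then $\Phi/\log c\to\infty$, and (23) shows that $F+c/2$ is asymptotic to $\Phi$. The tree-type diagrams therefore give the correct leading term for all couplings $g=o(\log c)$. The singularity of Theorem 1, which their sum does not have, appears at the scale $g\asymp\log c$.

\end{document}
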